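# Time-Uniform Product Filters for Partially Observed McKean–Vlasov Particle Systems on the Torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study filtering for the system of $K$ interacting diffusions that underlies a McKean–Vlasov stochastic differential equation (SDE), when every particle is observed with noise at unit times. The particles live on a torus, the coefficients are smooth, and the diffusion coefficient is elliptic and independent of the law. The likelihood is $\mathcal C^1$, is bounded above and below, and identifies the law of a particle. The interaction may be arbitrarily strong.

We prove that the exact joint filter stays within bounded mean relative entropy of a product of $K$ one-particle McKean–Vlasov filters, uniformly in $K$ and in time, provided the law driving these filters is suitably corrected by the data. Propagation of chaos thus holds uniformly in time conditionally on the observations, even where it fails unconditionally. We also prove that the joint filter can be sampled with mean total variation error $\epsilon$ from $\mathcal O(\epsilon^{-C})$ product proposals, a number independent of $K$ and of time. Here one-particle computations are taken to be exact. An example shows that the entropy bound can fail if the law ignores the data, if it is read off from the filters themselves, or if identifiability is dropped.

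## 1 Introduction

Let $E=(\mathbb R/2\pi\mathbb Z)^d$ and fix $x_0\in E$. Our starting point is the McKean–Vlasov SDE
$$dX_t=a\big(X_t,\overline\xi(X_t,\mu_t)\big)dt+b(X_t)dW_t,\qquad \overline\xi(x,\mu)=\int_E\xi(x,z)\mu(dz),\tag{1}$$
where $X_0=x_0$, $\mu_t$ is the law of $X_t$, $\xi:E^2\to\mathbb R$, $a:E\times\mathbb R\to\mathbb R^d$ and $b:E\to\mathbb R^{d\times d}$. We abbreviate $a(x,\overline\xi(x,\mu))$ to $a(x,\mu)$. Equation (1) describes a typical member of the population $\mathbf X=(X^1,\dots,X^K)$ given by
$$dX^k_t=a\big(X^k_t,m(\mathbf X_t)\big)dt+b(X_t^k)dW^k_t,\qquad X_0^k=x_0,\qquad m(\mathbf x)=\frac1K\sum_{k=1}^K\delta_{x^k},\tag{2}$$
with independent Brownian motions $W^k$.

Awadelkarim and Jasra [2] filter a single noisily observed solution of (1). They simulate a cloud of the form (2) to approximate $\mu_t$, and plug it into a particle filter. They stress that the cloud has to be kept independent of the filter, because filter particles target a posterior and not the law.

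We ask what happens when *the cloud itself is observed*. Is the posterior of the population close to a product of the one-particle filters of [2]? Which law should drive those filters? And does the answer persist over long times?

There are two obstacles. The filter lives in dimension $dK$, where standard particle filters degenerate [5]. Also, propagation of chaos for (2) is uniform in time only under stability conditions (see e.g. [16]), and is not so when (1) has several stationary laws [8].

The closest results that we know of concern a fixed horizon. Rimella et al. [21] approximate finite-state individual-based models by a product filter driven by its own mean, and prove large-population consistency of the resulting parameter estimator. Zhang et al. [28] approximate the forward equation of a mean-field filtering problem by a tensor power, with an entropy bound that grows exponentially in time. Guo [11] compares a conditional law with a product of one-particle filters by a finite-horizon entropy argument, in the context of quantum filtering.

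In other high-dimensional models, time-uniform local error bounds are available for weakly interacting lattice systems [20]. Dimension-free filter stability is known for affine signals with log-concave likelihoods [27]. Methods for steering a law by observations of its statistics are developed in [3, 17]; their target is not the joint posterior of the particles.

Our assumptions, (A1–3) below, are smoothness, ellipticity, and a bounded positive likelihood that identifies the law. They place no restriction on the strength of the interaction or on the long-time behaviour of (1). With errors averaged over the data, and with constants independent of $K$ and of time, we prove that:

- the relative entropy of the joint filter with respect to an explicit product filter is $\mathcal O(1)$ in total, not per particle. One-particle marginals therefore have mean square error $\mathcal O(1/K)$, and posterior covariances are $\mathcal O(1/K)$;
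- importance resampling of $\mathcal O(\epsilon^{-C})$ product proposals, over a window of length $\mathcal O(\log(1/\epsilon))$, gives a draw within $\epsilon$ of the full joint filter in total variation.

The results reduce the $dK$-dimensional problem to $d$-dimensional problems of the type treated in [2]. We do not analyse the numerical error in those problems.

Several ingredients are borrowed. Correcting finitely many modes comes from data assimilation for dissipative equations [13, 24]. Boyen and Koller [6] controlled factored filters by combining entropy contraction with the fact that Bayes' rule reduces mean relative entropy. Our entropy calculation follows [14, 10], and its Rényi version follows [25]. The stability proof combines the exterior products of [1], the variance decay viewpoint of [15] and the weighted-norm proof of Harris' theorem in [12]. Lagged filters appear in [23], and the truncation argument for importance sampling in [7].

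Section 2 describes the algorithms and Section 3 states the theorems. Section 4 treats an example with a phase transition. All proofs are in the Appendix.

## 2 Approach

### 2.1 State-Space Model

Let $\lambda$ be a probability measure on a Polish space $\mathsf Y$. At each $t\in\mathbb N$ we observe $\mathbf Y_t=(Y^1_t,\dots,Y^K_t)$. Given the signal (2), the $Y^k_t$ are independent with laws $G(X^k_t,y)\lambda(dy)$. Put $\mathbf G(\mathbf x,\mathbf y)=\prod_kG(x^k,y^k)$ and $\mathcal Y_t=\sigma(\mathbf Y_1,\dots,\mathbf Y_t)$. The object of interest is the joint filter
$$\Pi_t=\mathrm{Law}(\mathbf X_t\mid\mathcal Y_t).$$

For a probability measure $\nu\in\mathcal P(E)$, let $\Phi_s\nu$ be the law at time $s$ of (1) started with law $\nu$. Let $P_\nu$ be the unit-time transition kernel of the ordinary SDE $dX_s=a(X_s,\Phi_s\nu)ds+b(X_s)dW_s$. The filter of [2] uses the kernel $P_{\mu_{t-1}}$ between times $t-1$ and $t$.

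### 2.2 Approximating the Law

For $j\in\mathbb Z^d$ set $e_j(x)=\cos(j\cdot x)+\sin(j\cdot x)$ and $\omega_j=(1+|j|^2)^{-d-2}$. For bounded $\psi:\mathsf Y\to\mathbb R$ write $G\psi(x)=\int\psi(y)G(x,y)\lambda(dy)$. We fix bounded functions $\psi_j$, all but finitely many equal to zero, such that
$$\sum_j\omega_j\sup_x|e_j(x)-G\psi_j(x)|^2\le\eta^2.\tag{3}$$
The tolerance $\eta>0$ depends only on $a,b,\xi$, and is specified in Lemma A.2. For additive noise one can take deconvolution estimators of the first few Fourier modes.

> **Algorithm 1** (Correcting the law). Input $\hat\mu_{t-1}$ and $\mathbf Y_t$.
> 1. Compute $\nu=\Phi_1\hat\mu_{t-1}$.
> 2. Set $c_j=\nu(e_j)+\frac1K\sum_k\psi_j(Y^k_t)-\nu(G\psi_j)$.
> 3. Return the minimiser $\hat\mu_t$ of $\sum_j\omega_j(\mu(e_j)-c_j)^2$ over $\mu\in\mathcal P(E)$.

Between observations we put $\hat\mu_{t+s}=\Phi_s\hat\mu_t$ for $0\le s<1$.

### 2.3 Product Filter

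> **Algorithm 2** (Product filter). Set $\hat\mu_0=\hat\pi^k_0=\delta_{x_0}$. For $t=1,2,\dots$:
> 1. For each $k$ set $\hat\pi^k_t(dx)\propto G(x,Y^k_t)\,(\hat\pi^k_{t-1}P_{\hat\mu_{t-1}})(dx)$.
> 2. Compute $\hat\mu_t$ by Algorithm 1.
> 3. Return $\hat\Pi_t=\hat\pi^1_t\otimes\dots\otimes\hat\pi^K_t$.

We shall compare step 2 with two simpler rules. The *independent rule* $\hat\mu_t=\mu_t$ is that of [2]. The *pooled rule* $\hat\mu_t=\frac1K\sum_k\hat\pi^k_t$ feeds the filters back into the coefficients. For $K=1$ it is the scheme that [2] rejects, and for general $K$ it is the analogue of [21].

### 2.4 Sampling the Joint Filter

A bounded relative entropy does not make the total variation error small. We remove the remaining error by reweighting over a window. For integers $t_0<t$, define the Girsanov weight
$$\Xi_{t_0,t}(\mathbf X)=\exp\Big(\sum_k\int_{t_0}^t\zeta^k_s\cdot b(X^k_s)^{-1}\{dX^k_s-a(X^k_s,\hat\mu_s)ds\}-\frac12\sum_k\int_{t_0}^t|\zeta^k_s|^2ds\Big),$$
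where $\zeta^k_s=b(X^k_s)^{-1}\{a(X^k_s,m(\mathbf X_s))-a(X^k_s,\hat\mu_s)\}$.

> **Algorithm 3** (Drawing from the joint filter). Input $t,n,J\in\mathbb N$ and the output of Algorithm 2. Set $t_0=\max(t-n,0)$.
> 1. Let $\hat S^k$ be the law on $[t_0,t]$ of $dX_s=a(X_s,\hat\mu_s)ds+b(X_s)dW_s$, $X_{t_0}\sim\hat\pi^k_{t_0}$, reweighted by $\prod_{r=t_0+1}^tG(X_r,Y^k_r)$ and normalised. Here $\hat\mu$ is treated as a fixed path.
> 2. Draw $J$ independent paths from $\hat S=\hat S^1\otimes\dots\otimes\hat S^K$.
> 3. Select one with probability proportional to $\Xi_{t_0,t}$, and return its value at time $t$.

We write $\Pi^{n,J}_t$ for the conditional law of the output given $\mathcal Y_t$.

## 3 Theoretical Analysis

### 3.1 Notation

The supremum norm and the $\mathcal C^1$ norm are $|f|_0$ and $|f|_1$. For a signed measure, $\|\sigma\|_{\rm tv}=\sup_{|f|_0\le1}\sigma(f)$. Relative entropy is $H(\cdot|\cdot)$, and $W_2$ is the Wasserstein distance for the unnormalised Euclidean metric on $E^K$. The marginal of $\Pi_t$ on the first $i$ particles is $\Pi^{1:i}_t$.

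### 3.2 Assumptions

**(A1)** The functions $a,b,\xi$ are $\mathcal C^\infty$, and $b(x)$ is invertible for every $x\in E$.

**(A2)** $G$ is measurable and $\mathcal C^1$ in $x$, with $\sup_y|G(\cdot,y)|_1<\infty$ and $\inf G>0$.

**(A3)** If $\sigma$ is a finite signed measure on $E$ and $\sigma(G(\cdot,y))=0$ for $\lambda$-almost every $y$, then $\sigma=0$.

Assumptions (A2–3) hold for additive wrapped Gaussian or von Mises noise of any variance. They continue to hold if each observation is missing independently with a fixed probability less than one.

By the Hahn–Banach theorem, (A3) makes the functions $G\psi$ dense in $\mathcal C(E)$. Hence (3) can be met for every $\eta>0$. This is our only use of (A3), so the theorems hold for any likelihood that satisfies (A2) and admits a family (3) with the $\eta$ of Lemma A.2.

### 3.3 Main Theorems

**Theorem 3.1.** *Assume (A1–3). There exist $\theta>0$ and $C<\infty$ such that for all $K,t\in\mathbb N$,*
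$$\mathbb E\Big[\int\Big(\frac{d\Pi_t}{d\hat\Pi_t}\Big)^{\theta}d\Pi_t\Big]\le C,\qquad\mathbb E\big[H(\Pi_t|\hat\Pi_t)\big]\le C.$$

**Corollary 3.1.** *Assume (A1–3). There exists $C<\infty$ such that for all $K\ge2$, $t\in\mathbb N$, $i\le K$ and $|\varphi|_0\le1$,*
$$\mathbb E\big\|\Pi^{1:i}_t-\hat\pi^1_t\otimes\dots\otimes\hat\pi^i_t\big\|^2_{\rm tv}\le\frac{Ci}K,\qquad\mathbb E\big|\mathrm{Cov}\big(\varphi(X^1_t),\varphi(X^2_t)\mid\mathcal Y_t\big)\big|\le\frac CK.$$

**Theorem 3.2.** *Assume (A1–3). There exist $c>0$ and $C<\infty$ such that for all $K,t,n,J\in\mathbb N$,*
$$\mathbb E\big\|\Pi_t-\Pi^{n,J}_t\big\|_{\rm tv}\le C\big(e^{-cn}+e^{Cn}J^{-c}\big).$$

The first term comes from Lemma A.5, an exponential stability estimate for the exact filter whose rate does not depend on $K$.

The pooled rule is also accurate at any fixed time. By the next result and the proof of Corollary 3.1, its one-particle marginals have mean square error at most $Ce^{Ct}/K$. The bias pointed out in [2] therefore vanishes as the observed population grows.

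**Proposition 3.1.** *Assume (A1–2) and use the pooled rule. There exists $C<\infty$ such that $\mathbb E[H(\Pi_t|\hat\Pi_t)]\le e^{Ct}$ for all $K,t\in\mathbb N$.*

### 3.4 Comments on Computational Cost

Each step of Algorithm 2 requires one solution of (1) over unit time, one convex projection and $K$ one-particle filter updates.

For an error $\epsilon$ in Theorem 3.2, take $n\propto\log(1/\epsilon)$ and $J\propto\epsilon^{-C'}$. Algorithm 3 then makes $\mathcal O(K\epsilon^{-C'})$ one-particle smoothing draws. Each weight needs $K^2$ evaluations of $\xi$ per time point. This falls to $\mathcal O(K)$ when $\xi$ has finite rank, as in the Kuramoto model. None of these counts depends on $t$.

The constants, including $C'$, depend on the model and may be large. The theorems assume that the one-particle operations and the weights are computed exactly.

## 4 An Example with a Phase Transition

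### 4.1 Model

Let $\chi$ be smooth, odd and nondecreasing, with $\chi=1$ on $[1/4,\infty)$. On the circle consider
$$dX_t=-5\,\chi\big(\mu_t(\cos)\big)\sin(X_t)\,dt+dW_t.\tag{4}$$
This model satisfies (A1). It has stationary laws concentrated near $0$ and near $\pi$, which are exchanged by the reflection $x\mapsto\pi-x$.

### 4.2 Results

**Proposition 4.1.** *Consider (4).*

*(i) Let $x_0=0$ and $G(x,y)\propto e^{\gamma\cos(y-x)}$, so that (A1–3) hold. If $\gamma>0$ is small enough, then for every $K$ the independent rule and the pooled rule both give*
$$\liminf_{t\to\infty}\mathbb E\big|\Pi^{1:1}_t(\cos)-\hat\pi^1_t(\cos)\big|\ge\frac38,\qquad\liminf_{t\to\infty}\mathbb E\big[H(\Pi_t|\hat\Pi_t)\big]\ge\frac K{16}.$$

*(ii) Let $x_0=\pi/2$, and let $G$ satisfy (A2) and $G(\pi-x,y)=G(x,y)$. There exists $c>0$ such that for every $K$,*
$$\liminf_{t\to\infty}\mathbb E\Big[\inf_{Q\ \mathrm{product}}H(\Pi_t|Q)\Big]\ge cK-1.$$

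In case (i), Theorem 3.1 applies. The posterior remains close to a product, but the two simpler rules track the wrong one. Case (ii) shows that (A3) cannot simply be dropped. It includes $G\equiv1$, so the signal itself does not propagate chaos uniformly in time.

## Appendix A: Proofs

### A.1 Structure

Section A.2 collects notation and standard facts. Section A.3 shows that $\hat\mu_t$ tracks the empirical measure, and Section A.4 proves Theorem 3.1. Section A.5 establishes stability of the exact filter, which is used in Section A.6 to prove Theorem 3.2. Section A.7 treats the example.

### A.2 Notation and Standard Facts

Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They never depend on $K$ or on time. Let $\mathcal F_s$ be the filtration of the signal and observations, and let $\mathbf P$ be the unit-time kernel of (2).

For signed measures on $E$ put $\|\sigma\|^2=\sum_j\omega_j\sigma(e_j)^2$. This norm is dual to that of the Sobolev space $\mathsf H=H^{d+2}(E)$. Note that $\sum_j\omega_j|e_j|_1^2<\infty$ and $|a(\cdot,\mu)-a(\cdot,\nu)|_0\le C\|\mu-\nu\|$. Define
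$$V_s(\mathbf x)=K\|m(\mathbf x)-\hat\mu_s\|^2,\qquad\mathsf V_s=V_s(\mathbf X_s).$$
The drift discrepancy $\boldsymbol\delta_s(\mathbf x)=\big(a(x^k,m(\mathbf x))-a(x^k,\hat\mu_s)\big)_{k\le K}$ then satisfies $|\boldsymbol\delta_s|^2\le CV_s$.

For $s\in(t,t+1)$, the measures $\Pi_s$ and $\hat\Pi_s$ are the predictions from time $t$. Their limits as $s\uparrow t+1$ are $\Pi^-_{t+1}$ and $\hat\Pi^-_{t+1}$. We write $g_s=d\Pi_s/d\hat\Pi_s$.

**(F1)** Let $P_{u,s}$, $0\le u\le s\le1$, be the transition operators of $dX_s=a(X_s,\Phi_s\nu)ds+b(X_s)dW_s$. Standard parabolic estimates ([9]; [18, Theorems 1.2 and 2.1]) give the following, uniformly in $\nu$. The $P_{u,s}$ are bounded on $\mathcal C^1$ and on $\mathsf H$, and
$$|\nabla P_{u,s}f|_0\le C(s-u)^{-1/2}|f|_0,\qquad\|P_{0,1}f\|_{\mathsf H}\le C|f|_0.$$
Moreover, $P_{0,1}$ has a continuous density with values in $[1/C,C]$.

**(F2)** By (F1) and (A2), there is $A$ such that step 1 of Algorithm 2 returns continuous densities in $[1/A,A]$, whatever its input. Call $(\hat\mu,\hat\Pi)$ *admissible* if $\hat\mu\in\mathcal P(E)$ and $\hat\Pi$ is a product of such densities.

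Starting from an admissible pair, the maximum principle keeps the factors of $\hat\Pi_s$ uniformly bounded above and below between observations. The Holley–Stroock lemma and tensorisation [4] give the first inequality below, and the Otto–Villani theorem [19] gives the second:
$$H(\Pi|\hat\Pi_s)\le C\,\Pi\Big(\Big|\nabla\log\frac{d\Pi}{d\hat\Pi_s}\Big|^2\Big),\qquad W_2(\Pi,\hat\Pi_s)^2\le CH(\Pi|\hat\Pi_s).$$

**(F3)** Consider an SDE with drift $B$ and diffusion matrix $\Sigma$ such that $\Sigma^\top\Sigma\ge\lambda_0^2I$ and
$$\|\Sigma(x)-\Sigma(x')\|^2_{HS}+2\langle B(x)-B(x'),x-x'\rangle\le L|x-x'|^2.$$
By [26, Theorem 1.1(1)], its time-one laws from $x$ and $x'$ have relative entropy at most $L|x-x'|^2/\{2\lambda_0^2(1-e^{-L})\}$. The lift of (2) to $\mathbb R^{dK}$ meets these conditions with $L,\lambda_0$ independent of $K$. Projecting to the torus and using joint convexity of $H$, we obtain
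$$H(\Pi\mathbf P|\Pi'\mathbf P)\le CW_2(\Pi,\Pi')^2.$$

**(F4)** If $\mathbb E[|Z|^q]^{1/q}\le\alpha+\beta\sqrt q$ for all $q\ge2$, then expanding the exponential gives $\mathbb Ee^{\kappa Z^2}\le2e^{4\kappa\alpha^2}$ for $0\le\kappa\le1/(16e\beta^2)$.

Let $Q$ be any product measure and let $\bar Q$ be the average of its factors. Hoeffding's inequality in each mode, followed by Minkowski's inequality, shows that $\sqrt K\|m-\bar Q\|$ satisfies the above hypothesis under $Q$ with $\alpha=0$. Using also the entropy inequality $\Pi(f)\le H(\Pi|Q)+\log Q(e^f)$, we get
$$Q\big(e^{cK\|m-\bar Q\|^2}\big)\le2,\qquad K\,\Pi\big(\|m-\bar Q\|^2\big)\le C\big(1+H(\Pi|Q)\big).\tag{5}$$

**(F5)** If $0\neq\sigma\le\Pi$, then $\sigma(1)H(\sigma/\sigma(1)\,|\,Q)\le H(\Pi|Q)+1$. Indeed, the left side is nonnegative and at most $\sigma(\log\frac{d\Pi}{dQ})-\sigma(1)\log\sigma(1)$. Add the same bound for $\Pi-\sigma$.

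### A.3 Bounds on the Law Approximation

**Lemma A.1.** *Assume (A1). Start (2) at any $\mathbf x$, take any $\nu\in\mathcal P(E)$, and put $D_s=\sqrt K(m(\mathbf X_s)-\Phi_s\nu)$. There is $C_0$, depending only on $a,b,\xi$, such that for $q\ge2$, $s\in[0,1]$ and $f\in\mathcal C^1$,*
$$\mathbb E[\|D_s\|^q]^{1/q}\le C_0(\|D_0\|+\sqrt q),\qquad\mathbb E[|D_1(f)|^q]^{1/q}\le C_0\big(|f|_0\|D_0\|+|f|_1\sqrt q\big).$$

*Proof.* By approximation we may take $f$ smooth. Itô's formula for $u\mapsto m(\mathbf X_u)(P_{u,s}f)$ gives
$$D_s(f)=D_0(P_{0,s}f)+\sqrt K\int_0^sm(\mathbf X_u)\big(\{a(\cdot,m(\mathbf X_u))-a(\cdot,\Phi_u\nu)\}\cdot\nabla P_{u,s}f\big)du+M_s(f).$$
Here $M_s(f)$ is the terminal value of a continuous martingale with quadratic variation at most $C|f|_1^2$. Its $\mathbb L_q$ norm is therefore at most $C|f|_1\sqrt q$. The middle term is bounded by $C\int_0^s\|D_u\|\,|\nabla P_{u,s}f|_0\,du$.

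Take $f=e_j$ and sum over $j$ with Minkowski's inequality. Since $P_{u,s}$ is bounded on $\mathsf H$ and on $\mathcal C^1$,
$$\mathbb E[\|D_s\|^q]^{1/q}\le C\|D_0\|+C\int_0^s\mathbb E[\|D_u\|^q]^{1/q}du+C\sqrt q.$$
Grönwall's lemma gives the first claim.

For the second claim take $s=1$. By (F1), the first two terms are bounded by
$$C|f|_0\Big(\|D_0\|+\int_0^1(1-u)^{-1/2}\|D_u\|du\Big).$$
Now apply the first claim. ∎

**Lemma A.2.** *Assume (A1–2) and (3) with $\eta=1/(4C_0)$. There are $\kappa_0>0$ and $C_1\ge1$ such that the following hold from any initial value of $(\mathbf X,\hat\mu)$. For $t\le s<t+1$ and $0<\kappa\le\kappa_0$,*
$$\mathbb E[\mathsf V_{t+1}|\mathcal F_t]\le\tfrac18\mathsf V_t+C_1,\qquad\mathbb E[e^{\kappa\mathsf V_{t+1}}|\mathcal F_t]\le2e^{\kappa\mathsf V_t/4},\qquad\mathbb E[e^{\kappa\mathsf V_s}|\mathcal F_t]\le2e^{C_1\kappa\mathsf V_t}.\tag{6}$$
*Moreover, for each $\kappa\in(0,\kappa_0/2]$ and all sufficiently small $\theta>0$,*
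$$\mathbb E[\Xi_{t_0,t}^{\,\theta}|\mathcal F_{t_0}]\le2^{t-t_0}e^{\kappa\mathsf V_{t_0}}.\tag{7}$$

*Proof.* Let $D=\sqrt K(m(\mathbf X_{t+1})-\Phi_1\hat\mu_t)$. The coefficients in Algorithm 1 satisfy
$$\sqrt K\big(c_j-m(\mathbf X_{t+1})(e_j)\big)=-D(e_j-G\psi_j)+\frac1{\sqrt K}\sum_k\big\{\psi_j(Y^k_{t+1})-G\psi_j(X^k_{t+1})\big\}.$$
The last term vanishes for all but finitely many $j$. By Hoeffding's inequality its conditional $\mathbb L_q$ norm is at most $C\sqrt q$.

Step 3 of Algorithm 1 is a Hilbert projection onto a closed convex set containing $m(\mathbf X_{t+1})$, so it cannot increase the distance to that measure. Lemma A.1, (3) and Minkowski's inequality now give
$$\mathbb E[\mathsf V_{t+1}^{q/2}|\mathcal F_t]^{1/q}\le\tfrac14\mathsf V_t^{1/2}+C\sqrt q.$$
Together with the first bound of Lemma A.1 and (F4), this proves (6).

Put $\kappa'=\kappa/(2C_1)$. By Cauchy–Schwarz, Jensen's inequality in time, and (6),
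$$\mathbb E\Big[\exp\Big(\kappa'\int_t^{t+1}\mathsf V_sds+\kappa\mathsf V_{t+1}\Big)\Big|\mathcal F_t\Big]\le2e^{\kappa\mathsf V_t}.$$
Iterating, we get $\mathbb E[\exp(\kappa'\int_{t_0}^t\mathsf V_sds)|\mathcal F_{t_0}]\le2^{t-t_0}e^{\kappa\mathsf V_{t_0}}$.

Along the signal, $\log\Xi_{t_0,t}=M+\frac12\langle M\rangle$, where $M$ is a martingale with $\langle M\rangle\le C\int_{t_0}^t\mathsf V_sds$. Cauchy–Schwarz gives
$$\mathbb E[\Xi_{t_0,t}^{\,\theta}|\mathcal F_{t_0}]\le\mathbb E\big[e^{(2\theta^2+\theta)\langle M\rangle}\big|\mathcal F_{t_0}\big]^{1/2},$$
and (7) follows. ∎

In the original model $\mathsf V_0=0$. So (6) and Jensen's inequality give, with $\kappa_1=\kappa_0/C_1$,
$$\sup_{s\ge0}\mathbb E\,e^{\kappa_1\mathsf V_s}\le C.\tag{8}$$

### A.4 Proof of Theorem 3.1

Suppose that $(\hat\mu_t,\hat\Pi_t)$ is admissible and that $\Pi_t$ has a continuous density. For $s\in(t,t+1)$ both predicted densities are positive classical solutions of their forward equations, and they converge uniformly as $s\downarrow t$.

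The two generators differ by $\boldsymbol\delta_s\cdot\nabla$. Write $\mathbf b$ for the block-diagonal diffusion matrix. For smooth convex $\phi$ on $(0,\infty)$, integration by parts and Young's inequality give
$$\begin{aligned}\frac d{ds}\hat\Pi_s(\phi(g_s))&=\hat\Pi_s\Big(\phi''(g_s)\big\{-\tfrac12|\mathbf b^\top\nabla g_s|^2+g_s\,\boldsymbol\delta_s\cdot\nabla g_s\big\}\Big)\\&\le\hat\Pi_s\Big(\phi''(g_s)\big\{-c|\nabla g_s|^2+Cg_s^2V_s\big\}\Big).\end{aligned}\tag{9}$$

At an observation time, Bayes' rule gives
$$g_{t+1}=g^-_{t+1}\,\ell_{t+1},\qquad\ell_{t+1}=\frac{\hat\Pi^-_{t+1}(\mathbf G(\cdot,\mathbf Y_{t+1}))}{\Pi^-_{t+1}(\mathbf G(\cdot,\mathbf Y_{t+1}))},\qquad\mathbb E[\ell_{t+1}|\mathcal Y_t]=1.\tag{10}$$

Relative to an admissible pair $(\hat\mu,\hat\Pi)$, define the *level* of a probability measure $\Pi$ by
$$\mathcal L(\Pi)=H(\Pi|\hat\Pi)+K\,\Pi(\|m-\hat\mu\|^2).$$
The level of a filter at time $t$ is always taken relative to $(\hat\mu_t,\hat\Pi_t)$.

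**Lemma A.3.** *Assume (A1–3). Start Algorithm 2 from any admissible pair, and start the signal from any law $\Pi_0$ with a continuous density. Then $\mathbb E\,\mathcal L(\Pi_n)\le C\rho^n\mathcal L(\Pi_0)+C$ for all $n$.*

*Proof.* Write $H_s=H(\Pi_s|\hat\Pi_s)$. Taking $\phi(g)=g\log g$ in (9) and using (F2) gives $\dot H_s\le-cH_s+C\Pi_s(V_s)$. Lemma A.1 gives $\Pi_s(V_s)\le C(1+\Pi_t(V_t))$. By (10) and Jensen's inequality, $\mathbb E[\log\ell_{t+1}|\mathcal Y_t]\le0$. Hence
$$\mathbb E[H_{t+1}|\mathcal Y_t]\le e^{-c}H_t+C(1+\Pi_t(V_t)).\tag{11}$$
Since $\mathbb E\,\Pi_t(V_t)=\mathbb E\,\mathsf V_t$, the claim follows from (11) and the first inequality in (6). ∎

**Proof of Theorem 3.1.** Fix $t\ge1$. For $\theta\in(0,1]$ define
$$R_s(\theta)=\theta^{-1}\log\Pi_s(g_s^\theta),\qquad dT=\frac{g_s^\theta\,d\Pi_s}{\Pi_s(g_s^\theta)},\qquad I=H(T|\Pi_s).$$
Taking $\phi(g)=g^{1+\theta}$ in (9), and applying (F2) to $T$, gives
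$$\partial_sR_s\le-c_1H(T|\hat\Pi_s)+C_2T(V_s).$$
Direct calculation and the entropy inequality give
$$H(T|\hat\Pi_s)=R_s+\frac{1+\theta}\theta I,\qquad\partial_\theta R_s=\frac I{\theta^2},\qquad T(V_s)\le\frac{I+\log\Pi_s(e^{\kappa_1V_s})}{\kappa_1}.$$

Now let the exponent grow as $\theta_s=\theta e^{c_1(s-t)/2}$, and put $\theta'=\theta e^{c_1/2}$. For small $\theta$,
$$\frac d{ds}R_s(\theta_s)\le-c_1R_s(\theta_s)+\Big(\frac{C_2}{\kappa_1}-\frac{c_1}{2\theta_s}\Big)I+\frac{C_2}{\kappa_1}\log\Pi_s(e^{\kappa_1V_s}),$$
and the coefficient of $I$ is negative. With $\rho=e^{-c_1}$ we obtain
$$R^-_{t+1}(\theta')\le\rho R_t(\theta)+\frac{C_2}{\kappa_1}\int_t^{t+1}\log\Pi_s(e^{\kappa_1V_s})\,ds.\tag{12}$$

The gain in the exponent pays for the Bayes step. Take $\theta\le1-e^{-c_1/2}$, so that $\theta\theta'/(\theta'-\theta)\le1$. By (10) and Hölder's inequality,
$$\mathbb E\big[e^{\theta R_{t+1}(\theta)}\big|\mathcal Y_t\big]=\mathbb E\big[g^-_{t+1}(\mathbf X_{t+1})^\theta\,\ell_{t+1}^{\,\theta}\big|\mathcal Y_t\big]\le e^{\theta R^-_{t+1}(\theta')}.$$

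Set $z_t=\mathbb Ee^{\theta R_t(\theta)}$, and require also $C_2\theta\le\kappa_1(1-\rho)$. Insert (12), apply Hölder's inequality with exponents $1/\rho$ and $1/(1-\rho)$, and then use Jensen's inequality and (8):
$$z_{t+1}\le z_t^\rho\Big(\int_t^{t+1}\mathbb Ee^{\kappa_1\mathsf V_s}ds\Big)^{1-\rho}\le z_t^\rho C^{1-\rho}.$$

It remains to bound $z_1$. Under the product dynamics, $g_1^-$ is the conditional expectation of $\Xi_{0,1}$ given the endpoint. So (10), Cauchy–Schwarz, Jensen's inequality and (7) give $z_1\le(\mathbb E\,\Xi_{0,1}^{2\theta})^{1/2}\le\sqrt2$ for small $\theta$.

Thus $\sup_tz_t\le C$, which is the first claim. The second follows from Jensen's inequality. ∎

**Proof of Corollary 3.1.** Relative entropy with respect to a product measure is superadditive over disjoint blocks of coordinates. Apply this to $\lfloor K/i\rfloor$ blocks of size $i$. Exchangeability and Pinsker's inequality then give the first bound.

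For the second, fix the data and write $H=H(\Pi_t|\hat\Pi_t)$. Put $Z_k=\varphi(x^k)-\hat\pi^k_t(\varphi)$ and
$$B=\frac1K\sum_{k\ne l}\mathrm{sign}\big(\Pi_t(Z_kZ_l)\big)Z_kZ_l.$$
Under $\hat\Pi_t$ the $Z_k$ are independent, centred and bounded by $2$. The matrix of $B$ has zero diagonal and Frobenius norm at most one. The Hanson–Wright inequality [22] therefore gives $\hat\Pi_t(e^{cB})\le2$ for a universal $c$. By the entropy inequality,
$$\frac1K\sum_{k\ne l}|\Pi_t(Z_kZ_l)|=\Pi_t(B)\le C(1+H).$$
Also $K^{-1}(\sum_k|\Pi_t(Z_k)|)^2\le\sum_k\Pi_t(Z_k)^2\le2H$. So the $K(K-1)$ posterior covariances sum in absolute value to at most $CK(1+H)$. Take expectations and use exchangeability. ∎

**Proof of Proposition 3.1.** Inequality (11) does not depend on the rule that produces $\hat\mu_t$. For the pooled rule, (5) gives $\Pi_t(V_t)\le C(1+H_t)$. Hence $\mathbb EH_{t+1}\le C(1+\mathbb EH_t)$ for $t\ge1$. By Girsanov's theorem and Lemma A.1, $\mathbb EH_1\le C\int_0^1\mathbb E\mathsf V_sds\le C$. ∎

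### A.5 Stability of the Joint Filter

For a finite positive measure $\sigma$ on $E^K$ and data $\mathbf y=\mathbf y_{1:n}$, define the unnormalised filter
$$\sigma^{\mathbf y}(f)=\int\sigma(d\mathbf x)\,\mathbb E_{\mathbf x}\Big[f(\mathbf X_n)\prod_{r=1}^n\mathbf G(\mathbf X_r,\mathbf y_r)\Big].$$
Writing $d\mathbf y$ for $\lambda^{\otimes nK}(d\mathbf y)$, set
$$F_n(\sigma,\tau)=\int\big\|\tau^{\mathbf y}(1)\sigma^{\mathbf y}-\sigma^{\mathbf y}(1)\tau^{\mathbf y}\big\|_{\rm tv}^{1/2}d\mathbf y.$$
The expression inside the norm is bilinear and antisymmetric in $(\sigma,\tau)$. For probability measures $\Pi,\Pi'$, with data likelihoods $p,p'$ and filters $\Pi_n,\Pi'_n$,
$$F_n(\Pi,\Pi')=\int\big(pp'\,\|\Pi_n-\Pi'_n\|_{\rm tv}\big)^{1/2}d\mathbf y\le\sqrt2.$$

**Lemma A.4.** *Assume (A1–3). For all $L,\epsilon>0$ there is $n_1$, independent of $K$, with the following property. If $\Pi,\Pi'$ have continuous densities and levels at most $L$ relative to the same admissible pair, then $F_n(\Pi,\Pi')\le\epsilon$ for all $n\ge n_1$.*

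*Proof.* Toss a fair coin $U\in\{0,1\}$. Start the signal from $\Pi$ if $U=1$ and from $\Pi'$ otherwise. Let $\bar\Pi_r$ be the filter in this experiment, which does not see $U$. By convexity and Lemma A.3, $\mathbb EH(\bar\Pi_r|\hat\Pi_r)\le L'$ for all $r$, where $L'=C(L+1)$.

Define
$$h_r(\mathbf X_r)=\mathbb P(U=1|\mathcal Y_r,\mathbf X_r),\qquad\alpha_r=\mathbb P(U=1|\mathcal Y_r),\qquad\Psi_r=\mathbb E[(h_r(\mathbf X_r)-\alpha_r)^2].$$
We have $(h_n-\alpha_n)\bar\Pi_n=\alpha_n(1-\alpha_n)(\Pi_n-\Pi'_n)$ and $\alpha_n=p/(p+p')$. Therefore
$$F_n(\Pi,\Pi')=2\,\mathbb E\big[\bar\Pi_n(|h_n-\alpha_n|)^{1/2}\big]\le2\Psi_n^{1/4}.\tag{13}$$

Given $\mathbf X_{r+1}$, the observation $\mathbf Y_{r+1}$ is independent of the past. So the function $h_{r+1}$ can be taken $\mathcal Y_r$-measurable, and
$$h_{r+1}(\mathbf X_{r+1})=\mathbb E[h_r(\mathbf X_r)|\mathcal Y_r,\mathbf X_{r+1}].$$
Put $\mathcal D_r=\mathbb E[(h_r(\mathbf X_r)-h_{r+1}(\mathbf X_{r+1}))^2|\mathcal Y_r]$. Then
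$$\mathbb E\mathcal D_r=\mathbb Eh_r(\mathbf X_r)^2-\mathbb Eh_{r+1}(\mathbf X_{r+1})^2,$$
and hence $\sum_r\mathbb E\mathcal D_r\le1$. Since $\alpha_r$ is a martingale, $\Psi_r=\mathbb Eh_r(\mathbf X_r)^2-\mathbb E\alpha_r^2$ is nonincreasing.

Fix $\delta\in(0,1)$ and consider data for which
$$\mathrm{Var}_{\bar\Pi_r}(h_r)\ge\delta,\qquad H(\bar\Pi_r|\hat\Pi_r)\le L'/\delta.$$
Since $|h_r-\alpha_r|\le1$, the positive and negative parts of $h_r-\alpha_r$ both have mean at least $\delta/2$. The sets $A_\pm=\{\pm(h_r-\alpha_r)\ge\delta/4\}$ therefore have $\bar\Pi_r$-measure at least $\delta/4$.

Let $Q_\pm=\bar\Pi_r(\cdot|A_\pm)$. By (F5) and (F2), both measures lie within a $W_2$ distance of $\hat\Pi_r$ that depends only on $\delta$ and $L$. So (F3) gives $H(Q_+\mathbf P|Q_-\mathbf P)\le C(\delta,L)$.

The Bretagnolle–Huber inequality states that $Q(B^c)+Q'(B)\ge\frac12e^{-H(Q|Q')}$ for every event $B$. With $B=\{h_{r+1}\ge\alpha_r\}$ it yields
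$$\mathcal D_r\ge(\delta/4)^3\big\{Q_+\mathbf P(B^c)+Q_-\mathbf P(B)\big\}\ge c(\delta,L)>0.$$

The entropy condition fails with probability at most $\delta$. Hence $\Psi_r\le2\delta+\mathbb E\mathcal D_r/c(\delta,L)$. Some $r<n$ has $\mathbb E\mathcal D_r\le1/n$, so
$$\Psi_n\le2\delta+\frac1{n\,c(\delta,L)}.$$
Choose $\delta$ small, then $n$ large, and use (13). ∎

**Lemma A.5.** *Assume (A1–3). For every admissible pair and all probability measures $\Pi,\Pi'$ with continuous densities,*
$$F_n(\Pi,\Pi')\le Ce^{-cn}\sqrt{(1+\mathcal L(\Pi))(1+\mathcal L(\Pi'))}.$$

*Proof.* Let $\beta\in(0,1)$ be chosen below. For a finite positive measure put
$$N(\sigma)=\sigma(1)\big\{1+\beta\mathcal L(\sigma/\sigma(1))\big\},\qquad N(0)=0.$$
Let $\Theta_n$ be the supremum of $F_n(\sigma,\tau)/\sqrt{N(\sigma)N(\tau)}$ over all admissible pairs and all nonzero $\sigma,\tau$ with continuous densities. By homogeneity it suffices to consider probability measures, and $\Theta_n\le\sqrt2$. We shall find $\beta$ and $n_0$, independent of $K$, such that $\Theta_{n_0+n}\le\Theta_n/2$ for all $n$. This implies the lemma.

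Fix $\Pi,\Pi'$, and let $p,p'$ be the likelihoods of the first $n_0$ observations. Then
$$F_{n_0+n}(\Pi,\Pi')=\int\sqrt{pp'}\,F_n(\Pi_{n_0},\Pi'_{n_0})\,d\mathbf y_{1:n_0}.$$
The pair $(\hat\mu_{n_0},\hat\Pi_{n_0})$ is admissible. It is a function of the initial pair and $\mathbf y_{1:n_0}$, so it is common to the two filters.

Write $\Pi_{n_0}=\Lambda+\sigma$ and $\Pi'_{n_0}=\Lambda+\sigma'$, where $\Lambda$ is their minimum. Put $z=\sigma(1)=\sigma'(1)=\frac12\|\Pi_{n_0}-\Pi'_{n_0}\|_{\rm tv}$. Bilinearity, antisymmetry and subadditivity of the square root give
$$F_n(\Pi_{n_0},\Pi'_{n_0})\le F_n(\sigma,\Pi'_{n_0})+F_n(\Lambda,\sigma').$$

Set $v=\beta(\mathcal L(\Pi_{n_0})+1)$ and $v'=\beta(\mathcal L(\Pi'_{n_0})+1)$. By (F5),
$$N(\sigma)\le z+v,\quad N(\Pi'_{n_0})\le1+v',\quad N(\Lambda)\le1+v,\quad N(\sigma')\le z+v'.$$
Consequently
$$F_n(\Pi_{n_0},\Pi'_{n_0})\le2\Theta_n\big(\sqrt z+\sqrt v+\sqrt{v'}+\sqrt{vv'}\big).$$

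Let $\epsilon=1/16$. By Lemma A.3,
$$\int p\,v\,d\mathbf y_{1:n_0}\le C\rho^{n_0}N(\Pi)+C\beta\le\epsilon^2N(\Pi),$$
once $\beta$ is fixed small enough and $n_0$ is large. The same holds for $p',v',\Pi'$. Cauchy–Schwarz and $N(\Pi),N(\Pi')\ge1$ now give
$$F_{n_0+n}(\Pi,\Pi')\le2\Theta_n\Big(F_{n_0}(\Pi,\Pi')+3\epsilon\sqrt{N(\Pi)N(\Pi')}\Big).$$

Finally, $F_{n_0}(\Pi,\Pi')\le\epsilon\sqrt{N(\Pi)N(\Pi')}$ for large $n_0$. If $N(\Pi)N(\Pi')\ge2/\epsilon^2$, this follows from $F_{n_0}\le\sqrt2$. Otherwise both levels are at most $2/(\beta\epsilon^2)$, and it follows from Lemma A.4. Thus $\Theta_{n_0+n}\le8\epsilon\,\Theta_n=\Theta_n/2$. ∎

### A.6 Proof of Theorem 3.2

Suppose first that $t_0=t-n\ge1$. Let $\tilde{\mathbb P}$ be the law of the experiment in which, at time $t_0$, the signal is redrawn from $\hat\Pi_{t_0}$ and then continues according to (2). Let $\tilde S$ be the conditional law of $\mathbf X_{[t_0,t]}$ given $\mathcal Y_t$ under $\tilde{\mathbb P}$, and let $\tilde\Pi_t$ be its time-$t$ marginal. Let $p,\tilde p$ be the conditional likelihoods of $\mathbf Y_{t_0+1:t}$ given $\mathcal Y_{t_0}$ under $\mathbb P,\tilde{\mathbb P}$.

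*Step 1: change of measure.* Put $Z=p/\tilde p=\tilde{\mathbb E}[g_{t_0}(\mathbf X_{t_0})|\mathcal Y_t]$. By Jensen's inequality and Theorem 3.1, $\mathbb EZ^\theta\le C$ for some $\theta\le1/2$. For a $\mathcal Y_t$-measurable $\Gamma\in[0,2]$ and any $L>0$,
$$\mathbb E\Gamma\le2\,\mathbb P(Z>L)+\tilde{\mathbb E}[Z\Gamma\mathbf 1_{Z\le L}]\le CL^{-\theta}+\sqrt{2L}\,\tilde{\mathbb E}\sqrt{Z\Gamma}.$$
Choosing $L=1/\tilde{\mathbb E}\sqrt{Z\Gamma}$, and then using Cauchy–Schwarz, gives
$$\mathbb E\Gamma\le C\big(\tilde{\mathbb E}\sqrt{Z\Gamma}\big)^\theta\le C\big(\tilde{\mathbb E}\Gamma\big)^{\theta/2}.\tag{14}$$

*Step 2: the restarted signal.* Write $\mathcal L_0=\mathcal L(\Pi_{t_0})$. Theorem 3.1, (8), Jensen's inequality and Cauchy–Schwarz give $\mathbb Ee^{c\mathcal L_0}\le C$.

Let $\bar Q$ be the average of the factors of $\hat\Pi_{t_0}$. The second part of (5) and the triangle inequality give $K\|\bar Q-\hat\mu_{t_0}\|^2\le C(1+\mathcal L_0)$. The first part of (5) then gives, for small $\kappa>0$,
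$$\mathcal L(\hat\Pi_{t_0})\le C(1+\mathcal L_0),\qquad\tilde{\mathbb E}e^{\kappa\mathsf V_{t_0}}\le2\,\mathbb Ee^{C\kappa(1+\mathcal L_0)}\le C.\tag{15}$$

*Step 3: the error due to the window.* Take $\Gamma=\|\Pi_t-\tilde\Pi_t\|_{\rm tv}$. By Lemma A.5 and (15),
$$\tilde{\mathbb E}\big[\sqrt{Z\Gamma}\,\big|\,\mathcal Y_{t_0}\big]=F_n(\Pi_{t_0},\hat\Pi_{t_0})\le Ce^{-cn}(1+\mathcal L_0).$$
The two laws agree on $\mathcal Y_{t_0}$, so (14) gives $\mathbb E\|\Pi_t-\tilde\Pi_t\|_{\rm tv}\le Ce^{-cn}$.

*Step 4: the sampling error.* Fix the data. Girsanov's theorem gives
$$w:=\frac{d\tilde S}{d\hat S}=\Xi_{t_0,t}\,\frac{\hat p}{\tilde p},\qquad\hat p=\prod_{r=t_0+1}^t\hat\Pi^-_r(\mathbf G(\cdot,\mathbf Y_r)).$$
Each $\hat\Pi^-_r$ depends only on data before time $r$. So $\hat p$ is a probability density in $\mathbf Y_{t_0+1:t}$, and $\tilde{\mathbb E}[\hat p/\tilde p]=1$.

Let $w_1,\dots,w_J$ be the values of $w$ on the proposals, and let $\bar w$ be their mean. For $|f|_0\le1$, the self-normalised estimate $\sum_iw_if_i/\sum_iw_i$ differs from the unbiased estimate $J^{-1}\sum_iw_if_i$ by at most $|\bar w-1|$. Splitting $w$ at the threshold $\sqrt J$ gives, for any $\vartheta>0$,
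$$\|\tilde\Pi_t-\Pi^{n,J}_t\|_{\rm tv}\le\hat S^{\otimes J}(|\bar w-1|)\le J^{-1/4}+2\tilde S(w>\sqrt J)\le J^{-1/4}+2J^{-\vartheta/2}\tilde S(w^\vartheta).$$
For small $\vartheta\le1/2$, Cauchy–Schwarz, (7) and (15) give
$$\tilde{\mathbb E}\,\tilde S(w^\vartheta)\le\big(\tilde{\mathbb E}\,\Xi_{t_0,t}^{2\vartheta}\big)^{1/2}\le C2^{n/2}.$$
By (14), $\mathbb E\|\tilde\Pi_t-\Pi^{n,J}_t\|_{\rm tv}\le Ce^{Cn}J^{-c}$. Together with Step 3, this proves the theorem for $t>n$.

If $t\le n$, then $t_0=0$, $\tilde{\mathbb P}=\mathbb P$ and $\mathsf V_0=0$, so Step 4 alone suffices. ∎

### A.7 Proof of Proposition 4.1

Put $u(\mathbf x)=m(\mathbf x)(\cos)$. For each $K$, the system (2) is an elliptic diffusion on a compact space. It converges to its stationary law, whose density is proportional to
$$\exp\Big(10K\int_0^{u(\mathbf x)}\chi(v)\,dv\Big).$$
This law is invariant under reflecting all coordinates by $x\mapsto\pi-x$. Hence $\mathbb E\cos X^1_t\to0$.

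*(i)* Assumption (A3) holds because all Fourier coefficients of $e^{\gamma\cos x}$ are positive.

Let $P^+_s$ be the semigroup of $dX=-5\sin(X)ds+dW$. Its stationary law has density proportional to $e^{10\cos x}$, under which the mean of $\cos$ exceeds $1/2$. Run a copy from $0$ and a stationary copy until their distances to $0$ coincide, and keep these distances equal afterwards. This coupling shows that $\delta_0P^+_s(\cos)\ge1/2$ for all $s$. Therefore $\mu_s=\delta_0P^+_s$.

By (F1), $P_1^+$ contracts total variation distances by a factor $\rho<1$. A Bayes update moves a probability measure by at most $e^{2\gamma}-1$. Choose $\gamma$ so that $(e^{2\gamma}-1)/(1-\rho)\le1/8$.

We claim that, under either rule and for all data, $P_{\hat\mu_t}=P^+_1$ for every $t$. If this holds before time $t$, then $\|\hat\pi^k_t-\mu_t\|_{\rm tv}\le1/8$ for all $k$. Hence $\hat\mu_tP^+_s(\cos)\ge3/8$ for $s\in[0,1]$. Since $\chi=1$ on $[1/4,\infty)$, uniqueness for (4) gives $\Phi_s\hat\mu_t=\hat\mu_tP^+_s$. This proves the claim by induction.

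It follows that $\hat\pi^k_t(\cos)\ge3/8$ always, whereas $\mathbb E\,\Pi^{1:1}_t(\cos)\to0$. This is the first assertion. Superadditivity and Pinsker's inequality give the second, since $\frac12(3/8)^2>1/16$.

*(ii)* On $\{|u|\le1/4\}$, the unnormalised stationary density is at most $e^{5K/2}$. On the set where every $\cos x^k\ge3/4$, it is at least $e^{5K}$, and that set has uniform measure at least $5^{-K}$. The stationary probability of $\{|u|\le1/4\}$ is therefore at most $(5e^{-5/2})^K\le1/2$. Hence $\lim_t\mathbb E\,u(\mathbf X_t)^2\ge1/32$.

The initial point, the dynamics and the likelihood are all invariant under the reflection, so $\Pi_t(u)=0$. For every product measure $Q$, (5) then gives
$$\Pi_t(u^2)\le\Pi_t\big((u-Q(u))^2\big)\le\frac{C(1+H(\Pi_t|Q))}K.$$
Take the infimum over $Q$, take expectations, and let $t\to\infty$. ∎
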